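\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\DLS}{\ensuremath{\textsf{DL-S}^\ast}}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\lup}{{\Uparrow}}
\newcommand{\ldown}{{\Downarrow}}
\newcommand{\lright}{{\Rightarrow}}
\newcommand{\lleft}{{\Leftarrow}}
\newcommand{\here}{\mathsf h}
\newcommand{\col}{\mathsf{col}}
\newcommand{\row}{\mathsf{row}}
\newcommand{\halt}{\mathsf{halt}}
\newcommand{\again}{\mathsf{again}}
\newcommand{\dec}{\mathsf{dec}}
\newcommand{\pow}{\mathsf{pow}}
\DeclareMathOperator{\dom}{dom}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}

\begin{document}

\title{Programs in the bidimensional space:\\ what two counters can compute}
\author{Claude}
\date{Autonomous unpublished manuscript}
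\maketitle

\begin{abstract}
We characterize the unary partial functions computed by deterministic two-counter machines, and the binary relations computed by nondeterministic ones, when neither input nor output is encoded. These machines correspond to the programs of the dynamic logic of space that can test for the row and the column of one agent. The characterizations solve the output problem for two-counter machines: although no such machine can turn $n$ into $2^n$, a deterministic one can turn $2^n$ into $n$. They also show that nondeterministic two-counter machines accept every computably enumerable set of natural numbers, whereas deterministic ones are known to be unable to recognize the primes. As an application, we show that the sets and binary relations that the logic defines on a half-axis starting at a single agent, without atomic propositions, are exactly the arithmetical ones.
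\end{abstract}

\section{Introduction}\label{sec:intro}

Logics for agents situated in space use programs to describe how one position can be reached from another. The dynamic logic of space \DLS{} of Balbiani, Fern\'andez-Duque and Lorini \cite{BFL} builds such programs from the four unit moves in $\Z\times\Z$. Its authors obtain decidable fragments by forbidding iteration, or by iterating only single moves and speaking only about positions. This leaves a basic question unanswered: what can the unrestricted programs do?

Already in the simplest case, this is an old question about computation. A program that can test whether it is in the row or in the column of an agent is a two-counter machine. Minsky \cite{Minsky61,Minsky67} proved that these machines are universal up to an encoding: they can turn $2^n$ into $2^{f(n)}$ for any partial computable $f$. This is enough for undecidability results. It does not tell us where a program can go, since positions in the plane do not come encoded.

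Without the encoding, the classical results are negative. Barzdin \cite{Barzdin} and Schroeppel \cite{Schroeppel} showed that two counters do not suffice to compute $n^2$. Schroeppel, and independently Yao, showed that they do not suffice to turn $n$ into $2^n$ \cite{HAKMEM,Schroeppel}. Ibarra and Tr\^an \cite{IbarraTran} showed that deterministic two-counter machines cannot recognize the primes. See \cite{Dershowitz} for a discussion of these results, and \cite{Petersen} for the case of three counters. The converse task of turning $2^n$ into $n$ is the \emph{output problem}. As far as we know, it goes back to Schroeppel's memo of 1972 and has remained unsolved, and no description of the functions computable with two counters has been given.

The present paper gives such a description, for one input and one output. The negative results rest on pumping: a run that stays far from the origin belongs to a whole arithmetic progression of similar runs. We show that \emph{pumping, in an effective form, is the only obstruction} besides computability.

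The notions we need are introduced in Section~\ref{sec:space}, and the obstruction is established in Section~\ref{sec:pumping}. The converse has two ingredients. In Section~\ref{sec:tables} we show that a machine can read as many low-order digits of its counter as it likes, run any algorithm on them, and still recover the counter. It can thus take instructions from an infinite table indexed by residue classes. In Section~\ref{sec:roads} we use such a table to signpost a road from each input to its output, in such a way that no road blocks the later ones. The main results, Theorems~\ref{thm:det} and~\ref{thm:nondet}, follow in Section~\ref{sec:char}. They give a positive solution to the output problem, and show that nondeterministic two-counter machines accept every computably enumerable (c.e.) subset of $\N$. Section~\ref{sec:def} determines what \DLS{} defines on a half-axis starting at a single agent, at each depth of nesting of tests. Section~\ref{sec:persp} presents some remaining questions.

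\section{Space and counters}\label{sec:space}

\subsection{Programs}

We use the language of \DLS{} with one agent and no atomic propositions:
\begin{center}\begin{tabular}{lcl}
$\alpha$ & $::=$ & $\lup\mid\ldown\mid\lright\mid\lleft\mid\alpha;\alpha'\mid\alpha\cup\alpha'\mid\alpha^*\mid{?\varphi}$\\
$\varphi$ & $::=$ & $\here\mid\neg\varphi\mid\varphi\wedge\psi\mid[\alpha]\varphi$
\end{tabular}\end{center}
We place the agent at the origin of $\Z\times\Z$, so that $\here$ is true only there. Each program $\alpha$ denotes a relation $R_\alpha$ between positions. The arrows denote the unit moves, and the other constructs have their usual meaning in propositional dynamic logic. We write $\langle\alpha\rangle$ for $\neg[\alpha]\neg$. The formulas
\[
\col=\langle\lup^*\cup\ldown^*\rangle\here,
\qquad
\row=\langle\lright^*\cup\lleft^*\rangle\here
\]
hold at $(x,y)$ iff $x=0$ and $y=0$, respectively. A \emph{compass program} is a program whose tests are Boolean combinations of $\col$ and $\row$. With $\N=\{0,1,\ldots\}$, the \emph{trace} of $\alpha$ is the relation
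\[
\{(n,n')\in\N^2:(n,0)\,R_\alpha\,(n',0)\}.
\]

\subsection{Machines}

\begin{definition}[Two-counter machine (2CM)]
A 2CM has finitely many states, including an initial state $q_0$ and a final state $q_f$, and two counters ranging over $\N$. Each transition increments a counter, decrements a positive counter, or checks that a counter is zero. The machine \emph{computes} the relation
\[
\{(n,n'):(q_0,n,0)\to^*(q_f,n',0)\}
\]
and \emph{accepts} the domain of this relation. It is \emph{deterministic} if no transition leaves $q_f$ and at most one transition is enabled in each configuration.
\end{definition}

A deterministic 2CM computes a partial function. Requiring the second counter to be empty at the end is harmless, since it can be cleared. The relations computed by 2CMs are closed under union and composition. They are also closed under converse: reverse the transitions, exchange increments with decrements, and exchange $q_0$ with $q_f$.

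\begin{proposition}\label{prop:compass}
The traces of compass programs are exactly the relations computed by 2CMs.
\end{proposition}

\begin{proof}
Given a 2CM, replace the three operations on the first counter by $\lright$, $(?\neg\col;\lleft)$ and $?\col$, and those on the second by $\lup$, $(?\neg\row;\ldown)$ and $?\row$. Kleene's theorem turns the resulting automaton into a program. Conversely, a 2CM can run a finite automaton for a compass program, keeping $|x|,|y|$ in its counters and the signs of $x,y$ in its state.
\end{proof}

We will use two known results.

\begin{fact}[Minsky \cite{Minsky61,Minsky67}]\label{fact:minsky}
If tuples $(n_1,n_2,n_3,\ldots)$ are encoded as $2^{n_1}3^{n_2}5^{n_3}\cdots$, then every partial computable map $\N^k\to\N^l$ is computed on codes by a deterministic 2CM.
\end{fact}

Consequently, a machine with four counters can apply any partial computable map to its first two counters, and branch on any decidable property of them, the other two being empty before and after. It builds the code in the third counter, runs the 2CM on the last two, and decodes.

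A set is \emph{semilinear} if it is a finite union of \emph{linear} sets $\beta+\N\pi_1+\cdots+\N\pi_j$, with $\beta,\pi_i\in\N^k$. These are the sets definable in Presburger arithmetic.

\begin{fact}[Leroux and Sutre \cite{LerouxSutre}]\label{fact:vass}
For any states $q,q'$ of a 2CM without zero tests, the set of $(x,y,x',y')$ such that $(q,x,y)\to^*(q',x',y')$ is semilinear.
\end{fact}

\subsection{Tameness}

We now define the conditions that appear in the characterizations. Let $m\geq2$. A positive integer is \emph{$m$-smooth} if it divides a power of $m$. An \emph{$m$-ray} is a set
\[
\{(n+at,\;n'+bt):t\in\N\},
\]
where $n,n'\in\N$ and $a,b$ are $m$-smooth. We specify it by the tuple $(n,a,n',b)$.

\begin{definition}[Tame relation]
A relation $R\subseteq\N^2$ is \emph{tame} if, for some $m\geq 2$, it is the union of a c.e.\ family of $m$-rays and finitely many products $U\times U'$ of c.e.\ sets.
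\end{definition}

Below, $\simeq$ means that both sides are undefined, or both are defined and equal.

\begin{definition}[Strongly tame function]\label{def:tame}
A partial function $f$ from $\N$ to $\N$ is \emph{strongly tame} if it is partial computable and there are $m\geq2$, a finite set $V\subseteq\dom f$ and an algorithm with the following property. On every $n\in\dom f$, the algorithm returns $m$-smooth numbers $a,b$ and a true assertion of one of two forms:
\begin{description}
\item[(L)] $f(n+at)=f(n)+bt$ for all $t\in\N$;
\item[(R$_v$)] $f(n+at)\simeq f(v+bt)$ for all $t\in\N$, where $v\in V$.
\end{description}
\end{definition}

Thus, along some progression starting at $n$, the function is either linear or a rescaled copy of one of finitely many patterns.

\section{Pumping}\label{sec:pumping}

In this section we show that the two conditions are necessary. The idea is the one behind the negative results of \cite{Barzdin,Schroeppel,IbarraTran}. Fact~\ref{fact:vass} allows us to treat nondeterministic machines at the same time.

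Fix a 2CM. An \emph{axis configuration} has the form $c=(q,w,0)$ or $c=(q,0,w)$, and its \emph{size} is $|c|=w$. Let $c+t$ be the result of replacing $w$ by $w+t$, in the first counter if $w=0$. A \emph{leg} is a nonempty run between two axis configurations with no axis configuration strictly between them.

\begin{lemma}\label{lem:pump}
There are $K\geq1$ and $m\geq2$ with the following property. Suppose that a run leads from an axis configuration $c$ to an axis configuration $c'$, and that all its axis configurations except possibly the last have size greater than $K$. Then one can compute from the run numbers $a,b$ such that
\[
c+at\to^*c'+bt\qquad\text{for all }t\in\N.
\]
Here $a$ is $m$-smooth, $b$ is $m$-smooth or zero, and $b\neq0$ if $|c'|>K$.
\end{lemma}

\begin{proof}
First consider a leg with $|c|>1$. The origin can only be entered from an axis configuration of size at most $1$, so $|c'|>0$. If $c$ and $c'$ lie on the same axis, the corresponding counter is positive throughout the leg, and $a=b=1$ will do.

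Otherwise, the leg begins by incrementing the empty counter and ends by decrementing the other one. In between, both counters are at least $1$. After subtracting $1$ from both, these middle parts are exactly runs of the machine with its zero tests deleted. By Fact~\ref{fact:vass}, for each choice of the states and of the initial axis, the possible pairs $(|c|,|c'|)$ form a semilinear set.

Fix decompositions of these finitely many sets into linear sets, and let $K\geq1$ bound the coordinates of all their base points $\beta$. If $(|c|,|c'|)$ belongs to $\beta+\N\pi_1+\cdots+\N\pi_j$, take $(a,b)=\pi_1+\cdots+\pi_j$. Then $|c|>K$ implies $a>0$, and $|c'|>K$ implies $b>0$. Let $m\geq2$ be a common multiple of the finitely many nonzero numbers $a,b$ so obtained.

For the empty run take $a=b=1$. Finally, if two consecutive runs have pairs $(a_1,b_1)$ and $(a_2,b_2)$, then $(a_1a_2,b_1b_2)$ works for their concatenation.
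\end{proof}

\begin{proposition}\label{prop:nec}
Every relation computed by a 2CM is tame. Every partial function computed by a deterministic 2CM is strongly tame.
\end{proposition}

\begin{proof}
Call an axis configuration \emph{small} if its size is at most $K$. There are finitely many of these. The input--output pairs of the runs through a given small configuration form a product of two c.e.\ sets. For every other run from $(q_0,n,0)$ to $(q_f,n',0)$, Lemma~\ref{lem:pump} gives an $m$-ray that contains $(n,n')$ and is included in the computed relation. Enumerating these runs proves the first claim.

Now let the machine be deterministic, computing $f$, and let $n\in\dom f$. If the run on $n$ has no small configuration, the lemma gives (L). Otherwise, let $c$ be its first small configuration. The lemma gives $a,b$ with $(q_0,n+at,0)\to^*c+bt$ for all $t$. Let the \emph{type} of $n$ consist of $c$ and the truth value of $b=0$. Let $V$ contain one element of $\dom f$ of each type that occurs.

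Given $n$, find the $v\in V$ of the same type, with its pair $(a',b')$. If $b,b'\neq0$, the inputs $n+ab't$ and $v+a'bt$ both lead to $c+bb't$. If $b=b'=0$, the inputs $n+at$ and $v+a't$ both lead to $c$. In either case, determinism gives an assertion of the form (R$_v$).
\end{proof}

\section{Tables}\label{sec:tables}

We turn to the construction of machines. We call the first counter the \emph{register}. Using the second counter as scratch space, a deterministic 2CM can add or subtract a constant, multiply or divide by a constant, and branch on a remainder or on equality with a constant.

In this section and the next, fix $m\geq2$ and put
\[
\kappa_1=m^2+1,\qquad
\kappa_{i+1}=m^2\kappa_1\cdots\kappa_i+1\quad(i=1,2,3),\qquad
W=\kappa_1\kappa_2\kappa_3\kappa_4.
\]
The $\kappa_i$ are pairwise coprime and congruent to $1$ modulo $m^2$.

\begin{lemma}\label{lem:gen}
If $k\geq2$ and $c\equiv1\pmod{m^2}$, then $\kappa_1^e\equiv c\pmod{m^k}$ for some $e\geq1$.
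\end{lemma}

\begin{proof}
The binomial theorem gives $\kappa_1^{m^{k-2}}\equiv1+m^k\pmod{m^{k+1}}$, by induction on $k\geq2$. Hence
\[
\kappa_1^{e+im^{k-2}}\equiv\kappa_1^e+im^k\pmod{m^{k+1}}.
\]
So a solution modulo $m^k$ can be corrected to a solution modulo $m^{k+1}$. For $k=2$, take $e=1$.
\end{proof}

\begin{definition}[Table]
A \emph{table} is a finite or infinite sequence of rows $(C,u,\lambda)$ printed by an algorithm. In each row, $C\subseteq\Z$ is a residue class modulo a power of $m$, and $u$ is a quotient of two $m$-smooth numbers such that $uC\subseteq\Z$. The \emph{label} $\lambda$ comes from a fixed finite set.
\end{definition}

\begin{lemma}[Lookup]\label{lem:lookup}
For every table there is a 2CM subroutine, with an exit state for each label, that behaves as follows on positive integers $x$ coprime to $W$. Its possible outcomes are exactly to leave through exit $\lambda$ with $ux$ in the register, for a row $(C,u,\lambda)$ such that $x\in C$. If the classes of the rows are pairwise disjoint, the subroutine can be taken deterministic.
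\end{lemma}

\begin{proof}
\emph{Working memory.} Except during the probes described below, the register holds
\[
y\,\kappa_1^{e_1}\kappa_2^{e_2}\kappa_3^{e_3}\kappa_4^{e_4},
\]
where $y$ is coprime to $W$. Initially $y=x$ and all $e_i$ are zero. Since $e_i>0$ iff $\kappa_i$ divides the register, the exponents can be used as four counters, in Minsky's way. By Fact~\ref{fact:minsky}, the machine can therefore run any algorithm, keeping its memory in $e_2$ and leaving the other exponents zero between steps. This algorithm can also read $y$ modulo $m^2$, and multiply or divide $y$ by a prime factor of $m$, by doing the same to the register.

The algorithm first divides out of $y$ all prime factors of $m$, and remembers their product $d$. Now $x=dN$ and $y=N$, where $N$ is coprime to $m$. The machine stores in its finite control the number $r$ with $0<r<m^2$ and $rN\equiv1\pmod{m^2}$. Put $Z=rN$.

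\emph{Probes.} For $w>0$, let $\nu(w)$ be the largest $j$ such that $m^j$ divides $w$. Suppose that the algorithm has chosen $k\geq2$ and $c\equiv1\pmod{m^2}$, and has stored them in its memory $e_2$. Leaving $e_2$ unchanged, it computes from $e_2$ a value $e_1\geq1$ such that $\theta=\kappa_1^{e_1}\kappa_2^{e_2}$ satisfies
\[
\theta c\equiv1\pmod{m^{k+2}}.
\]
This is possible by Lemma~\ref{lem:gen}. The register now holds $N\theta$, and the finite control performs four operations.
\begin{enumerate}
\item Multiply by $r$ and subtract $1$, obtaining $w=Z\theta-1$.
\item While $m$ divides the register, multiply it by $\kappa_1/m$. Remember the parity of the number of rounds.
\item While $\kappa_1$ divides the register, multiply it by $m/\kappa_1$.
\item Add $1$ and divide by $r$.
\end{enumerate}
Since $\kappa_1$ divides $\theta$, the number $w$ is positive and coprime to $\kappa_1$. Also $m$ is coprime to $\kappa_1$. Hence both loops make exactly $\nu(w)$ rounds, and the register returns to $N\theta$. The machine clears $e_1$ and resumes the algorithm, which has learnt the parity of $\nu(w)$. Note that $\theta$ is coprime to $m$ and
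\begin{equation}\label{eq:probe}
w\equiv\theta(Z-c)\pmod{m^{k+2}}.
\end{equation}

\emph{Reading a digit.} Suppose that the algorithm knows $Z$ modulo $m^k$, as it does for $k=2$. It probes each of the $m^2$ residues $c$ modulo $m^{k+2}$ with $c\equiv Z\pmod{m^k}$. By \eqref{eq:probe}:
\begin{itemize}
\item if $c\not\equiv Z\pmod{m^{k+1}}$, then $\nu(w)=k$;
\item if $c\equiv Z+m^{k+1}\pmod{m^{k+2}}$, then $\nu(w)=k+1$.
\end{itemize}
So some probe returns a parity different from that of $k$, and every such probe has $c\equiv Z\pmod{m^{k+1}}$. The algorithm now knows $Z$ modulo $m^{k+1}$.

\emph{Using the table.} Since $rx=dZ$ and $r$ is coprime to $m$, the algorithm can compute $x$ modulo any power of $m$. It can thus decide, for any row $(C,u,\lambda)$, whether $x\in C$. In the deterministic case it examines the rows in order until one applies. In the general case it guesses the index of a row and checks that row.

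As $ux=udN$ is an integer and $N$ is coprime to $m$, the number $ud$ is an $m$-smooth integer. The algorithm multiplies $y=N$ by $ud$, one prime at a time. The machine then clears the exponents and leaves through exit $\lambda$.
\end{proof}

\section{Roads}\label{sec:roads}

A lookup can multiply the register by an unbounded factor, but all memory is lost between lookups. Our aim in this section is to carry out long translations in steps of $\pm W$, with one row of a table for each step. The difficulty is that a row applies to a whole residue class. Each road therefore creates periodic obstacles, which all later roads must avoid.

\subsection{Walks and bridges}

A \emph{node} is a pair $(\xi,s)$, where $\xi$ is rational, $s\in\{1,m,m^2,\ldots\}$ and $s\xi\in\Z$. We call $\xi$ its \emph{abscissa}, $s$ its \emph{scale} and $s\xi$ its \emph{value}. A \emph{walk} is a finite sequence of nodes in which every step is one of the following:
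\begin{itemize}
\item a \emph{jump} from $(\xi,s)$ to $(\xi,s')$, which multiplies the value by $s'/s$;
\item a \emph{shift} from $(\xi,s)$ to $(\xi\pm W/s,s)$, which adds $\pm W$ to the value.
\end{itemize}
The reverse of a walk is a walk. A walk \emph{avoids} $O\subseteq\Z$ if none of its values is in $O$.

\begin{definition}[Passable set]
Let $P$ be a power of $m$. A set $O\subseteq\Z$ is \emph{$P$-passable} if $O+P=O$ and there is a walk from $(0,1)$ to $(PW,1)$ that avoids $O$ and has all its abscissae in $[0,PW]$. Such a walk is a \emph{bridge}.
\end{definition}

The empty set is $1$-passable, with a single shift as its bridge. For the next two lemmas, fix a $P$-passable set $O$ and a bridge. Let $S$ be the largest scale in the bridge, and put $H=PW$.

Let $X\in P\Z$ and let $\sigma$ be a power of $m$. For $i=0,\ldots,\sigma-1$, make a copy of the bridge by the map
\[
(\eta,s)\longmapsto\Bigl(X+\frac{iH+\eta}{\sigma},\;\sigma s\Bigr).
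\]
This map preserves jumps and shifts, and preserves values modulo $P$. The copies join up into a walk from $(X,\sigma)$ to $(X+H,\sigma)$ that avoids $O$. Its abscissae lie in $[X,X+H]$ and its scales in $[\sigma,\sigma S]$. We call it the \emph{crossing of $[X,X+H]$ at scale $\sigma$}. Crossings of adjacent intervals can be joined by a jump, whatever their scales.

\begin{lemma}\label{lem:trip}
Let $X,X'\geq2H$ be multiples of $P$ with $X\equiv X'\pmod H$. One can compute a walk from $(X,1)$ to some node $(X',\sigma)$ that avoids $O$, and whose values are pairwise distinct and at least $\min(X,X')$.
\end{lemma}

\begin{proof}
If $X=X'$, one node suffices. Otherwise, divide the segment from $X$ to $X'$ into consecutive intervals $I_0,I_1,\ldots$ of length $H$. Choose a power $\Lambda$ of $m$ greater than $S\max(X,X')$. Cross $I_j$ at scale $\Lambda^j$, backwards if $X'<X$, and join the crossings by jumps.

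All values are at least $\min(X,X')$. Those in the $j$th crossing lie in $[\Lambda^j,\Lambda^{j+1})$, so different crossings have no value in common. Within one crossing, the ratio of two abscissae lies in $[2/3,3/2]$, whereas two different scales differ by a factor of at least $2$. So two nodes with the same value are equal. Deleting the loops of the walk makes the values distinct.
\end{proof}

The next lemma is what allows the construction to go on forever.

\begin{lemma}\label{lem:detour}
Let $F$ be a finite nonempty set of integers greater than $2SH$. For every sufficiently large power $P'$ of $m$, the set $O\cup(F+P'\Z)$ is $P'$-passable. A sufficient bound and a bridge can be computed.
\end{lemma}

\begin{proof}
Choose a power $D$ of $m$ with $D>\max F$. Let $P'=GDS$, where $G$ is any power of $m$ with $G\geq D+H$. Then $P$ divides $P'$, so the new set is $P'$-periodic. For rational $\xi$, let $\delta(\xi)\in[0,G)$ be the remainder of $\xi$ modulo $G$.

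Suppose that a node $(\xi,s)$ with $s\leq DS$ has value $x+kP'$, where $x\in F$ and $k\in\Z$. Then $\xi=x/s+kP'/s$. Since $P'/s$ is a multiple of $G$ and $0<x/s<G$, we get $s\delta(\xi)=x$. In particular,
\begin{equation}\label{eq:bad}
2SH<s\delta(\xi)<D.
\end{equation}
It is therefore enough to cross each interval $I=[jH,(j+1)H]$, for $0\leq j<P'/P$, using only scales at most $DS$ and no node satisfying \eqref{eq:bad}.
\begin{description}
\item[Case $\delta\geq1$ throughout $I$:] Cross $I$ at scale $D$. Every node has $D\leq s\leq DS$, and hence $s\delta(\xi)\geq D$.
\item[Case $\delta<1$ somewhere in $I$:] Cross $I$ at scale $1$. Every $\xi\in I$ satisfies either $\delta(\xi)<H+1\leq2H$ or $\delta(\xi)\geq G-H\geq D$. As $1\leq s\leq S$, we have $s\delta(\xi)<2SH$ or $s\delta(\xi)\geq D$.
\end{description}
The first and last intervals fall under the second case, because $0$ and $P'W$ are multiples of $G$. Joining the crossings gives a bridge from $(0,1)$ to $(P'W,1)$.
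\end{proof}

\subsection{The driver}

A \emph{road table} is a table with pairwise disjoint classes and with labels in $\{0,W,-W,\halt,\again\}$. Its \emph{driver} is the following deterministic 2CM subroutine. It performs a lookup. If the label is a number, it adds this number to the register and starts over. If the label is $\halt$ or $\again$, it divides the register by $W$, discards the remainder, and leaves through the exit of that name.

A \emph{request} consists of an $m$-ray $(n,a,n',b)$ and a label $\lambda\in\{\halt,\again\}$.

\begin{lemma}\label{lem:road}
There is an effective procedure that receives requests one at a time and builds a road table. For each request it adds finitely many rows, and answers with an $m$-smooth number $g$ and a power $T$ of $m$. Whatever the later requests are, for every $t\in T\N$ the driver started on
\[
g\bigl(W(n+at)+1\bigr)
\]
leaves through exit $\lambda$ with $n'+bt$ in the register.
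\end{lemma}

\begin{proof}
Let $O$ be the union of the classes used so far. The procedure maintains a power $P$ of $m$ and a bridge showing that $O$ is $P$-passable. Initially $O=\varnothing$ and $P=1$. Let $S,H$ be as above.

Given a request, choose a power $L$ of $m$ with $L>2SH$, so that $P$ divides $L$. Choose $\rho$ with $0\leq\rho<W$ and $a\rho\equiv b\pmod W$. Since $a,b$ are coprime to $W$, such a $\rho$ exists and is positive. Put
\[
X=bL(Wn+1),\qquad X'=aL(Wn'+\rho).
\]
These are multiples of $P$ greater than $2SH$. Their difference is divisible by $LW$, hence by $H$. Lemma~\ref{lem:trip} gives a walk
\[
(X,1)=(\xi_0,s_0),\ \ldots,\ (\xi_\ell,s_\ell)=(X',\sigma)
\]
with distinct values $x_0,\ldots,x_\ell$, all greater than $2SH$ and outside $O$.

Apply Lemma~\ref{lem:detour} to $F=\{x_0,\ldots,x_\ell\}$. Take $P'$ greater than all the $x_i$ and divisible by $P$, by all the $s_i$ and by $\sigma aL$. The classes $C_i=x_i+P'\Z$ are then disjoint from each other and from $O$. For each $i$, add the row
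\[
\begin{array}{ll}
(C_i,\ s_{i+1}/s_i,\ 0)&\text{if the step from node $i$ is a jump,}\\[2pt]
(C_i,\ 1,\ x_{i+1}-x_i)&\text{if the step from node $i$ is a shift,}\\[2pt]
(C_i,\ 1/(\sigma aL),\ \lambda)&\text{if $i=\ell$.}
\end{array}
\]
By the choice of $P'$, each multiplier maps its class into $\Z$. The new union of classes is $P'$-passable, so the procedure can continue. It answers with $g=bL$ and $T=P'$.

Let $t\in T\N$ and put $\tau=abLWt$, a nonnegative multiple of $P'$. The driver starts on $X+\tau=x_0+s_0\tau$, which is coprime to $W$. Each number $x_i+s_i\tau=s_i(\xi_i+\tau)$ is positive and belongs to $C_i$. For $i<\ell$, the row of $C_i$ turns it into $x_{i+1}+s_{i+1}\tau$ and preserves coprimality with $W$. No later row interferes, since later classes are disjoint from these. The last row produces
\[
\frac{\sigma(X'+\tau)}{\sigma aL}=W(n'+bt)+\rho,
\]
and the driver leaves through exit $\lambda$ with $n'+bt$.
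\end{proof}

To get onto the roads we use a second table, the \emph{entry table}. Suppose that the request $(n,a,n',b),\lambda$ was answered by $g,T$. For a power $Q$ of $m$ such that $Q>n$ and $aT$ divides $Q$, its \emph{entry row with modulus $Q$} is
\[
(Wn+1+Q\Z,\ g,\ 0).
\]
A \emph{journey} from $z\in\N$ replaces $z$ by $Wz+1$, performs a lookup in the entry table, and runs the driver. Since $W$ is coprime to $Q$ and $Q>n$, the row above applies exactly when $z\in n+Q\N$. For such a $z$ we have $(z-n)/a\in T\N$. By Lemma~\ref{lem:road}, the journey through this row ends at exit $\lambda$ with the value
\begin{equation}\label{eq:journey}
h(z)=n'+\frac ba(z-n).
\end{equation}

\section{Characterizations}\label{sec:char}

\subsection{Deterministic machines}

\begin{theorem}\label{thm:det}
A partial function from $\N$ to $\N$ is computed by a deterministic 2CM if and only if it is strongly tame.
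\end{theorem}

\begin{proof}
One direction is Proposition~\ref{prop:nec}. For the other, let $f$, $m$ and $V$ be as in Definition~\ref{def:tame}. We build a road table and an entry table with pairwise disjoint classes. With $z$ in the register, the machine proceeds as follows. If $z\in V$, it outputs the constant $f(z)$. Otherwise it makes a journey from $z$. At exit $\halt$ it stops, and at exit $\again$ it starts over.

Write $E_i=n_i+Q_i\N$ for the set of $z$ to which the $i$th entry row applies, $\lambda_i$ for the label of its request, and $h_i$ for its map \eqref{eq:journey}. We maintain three conditions:
\begin{enumerate}
\item the $E_i$ are pairwise disjoint, and disjoint from $V$;
\item if $\lambda_i=\halt$, then $f(z)=h_i(z)$ for all $z\in E_i$;
\item if $\lambda_i=\again$, then $f(z)\simeq f(h_i(z))$ for all $z\in E_i$, and $h_i(E_i)$ is disjoint from $E_1\cup\cdots\cup E_i$.
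\end{enumerate}

\emph{Construction.} Enumerate $\dom f$. When a number $d$ appears, let $E_1,\ldots,E_k$ be the sets defined so far. Starting with $z=d$, replace $z$ by $h_i(z)$ for as long as $z$ lies in some $E_i$ with $\lambda_i=\again$. By (3), the indices $i$ increase strictly, so this stops at some $n\in\dom f$. If $n\in V\cup E_1\cup\cdots\cup E_k$, do nothing.

Otherwise, run the algorithm of Definition~\ref{def:tame} on $n$, obtaining $a,b$ and an assertion. In case (L), submit the ray $(n,a,f(n),b)$ with label $\halt$ to the procedure of Lemma~\ref{lem:road}. In case (R$_v$), submit $(n,a,v,b)$ with label $\again$. Given the answer $g,T$, choose a power $Q$ of $m$ so large that $Q/a$ is an integer divisible by $T,Q_1,\ldots,Q_k$, and greater than $n$ and all elements of $V$. Add the entry row with modulus $Q$, so that $E_{k+1}=n+Q\N$.

\emph{The conditions are preserved.} For $i\leq k$, membership of a natural number in $E_i$ depends only on its residue modulo $Q_i$, because $Q_i>n_i$. All elements of $E_{k+1}$ are congruent to $n$ modulo $Q_i$, and $n\notin E_i$. Also $n\notin V$, and the other elements of $E_{k+1}$ are too large to be in $V$. This proves (1).

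The equations in (2) and (3) are instances of (L) and (R$_v$). In case (R$_v$), every element of $h_{k+1}(E_{k+1})$ is congruent to $v$ modulo $Q/a$. It is not in $E_i$ for $i\leq k$, since $Q_i$ divides $Q/a$ and $v\notin E_i$. It is not in $E_{k+1}$, since $n$ and $v$ are distinct and smaller than $Q/a$. This proves (3).

\emph{Correctness.} The construction is effective, and the classes in each table are disjoint. Hence Lemma~\ref{lem:lookup} makes the machine a deterministic 2CM. By (2) and (3), whenever it stops, its input is in $\dom f$ and its output is correct.

Conversely, let $d\in\dom f$. On input $d$, the machine follows the sequence considered when $d$ was enumerated, and reaches the corresponding $n$. If nothing was added at that stage, then $n\in V$ or $n\in E_i$ with $\lambda_i=\halt$, and the machine stops. Otherwise the journey from $n$ ends at exit $\halt$ or leads to an element of $V$, and again the machine stops.
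\end{proof}

The impossibility of computing $2^n$ or $n^2$ is visible in the theorem: (L) never holds for these functions, and assertions (R$_v$) account for only finitely many values. For decoding, the situation is the opposite.

\begin{corollary}[Output problem]\label{cor:output}
There is a deterministic 2CM that stops on every input and turns $2^k$ into $k$ for every $k\in\N$. Hence, for every partial computable $f$, some deterministic 2CM turns $2^k$ into $f(k)$.
\end{corollary}

\begin{proof}
Define $f_0(0)=0$ and
\[
f_0\bigl(2^k(2j+1)\bigr)=k+j\qquad(k,j\in\N).
\]
Take $m=2$ and $V=\{0\}$. At $2^k(2j+1)$, assertion (L) holds with $a=2^{k+1}$ and $b=1$. At $0$, assertion (R$_0$) holds with $a=b=1$. So $f_0$ is strongly tame, and $f_0(2^k)=k$. For the second claim, compose with the machine of Fact~\ref{fact:minsky}.
\end{proof}

\begin{corollary}\label{cor:detsets}
A set $U\subseteq\N$ is accepted by a deterministic 2CM if and only if it is c.e.\ and there are $m\geq2$ and a finite $V\subseteq U$ such that, from any $n\in U$, one can compute $v\in V$ and $m$-smooth $a,b$ with
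\[
n+at\in U\iff v+bt\in U\qquad\text{for all }t\in\N.
\]
\end{corollary}

\begin{proof}
An accepting machine may clear its output. Apply Theorem~\ref{thm:det} to the function that is $0$ on $U$ and undefined elsewhere, for which (L) never holds.
\end{proof}

\subsection{Nondeterministic machines}

\begin{lemma}\label{lem:rays}
The union of a c.e.\ family of $m$-rays is computed by a 2CM.
\end{lemma}

\begin{proof}
Enumerate all points $(n,n')$ of all rays of the family, each with the coefficients $a,b$ of its ray. Submit $(n,a,n',b)$ with label $\halt$, and add an entry row with any admissible modulus. The machine makes one journey, using the nondeterministic lookup for the entry table. By \eqref{eq:journey}, every input--output pair lies on a ray of the family. Taking $z=n$ in \eqref{eq:journey} shows that every point of every ray is obtained.
\end{proof}

\begin{theorem}\label{thm:nondet}
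Let $R\subseteq\N^2$. The following are equivalent: (i)~$R$ is computed by a 2CM; (ii)~$R$ is the trace of a compass program; (iii)~$R$ is tame.
\end{theorem}

\begin{proof}
By Propositions~\ref{prop:compass} and~\ref{prop:nec}, only (iii)$\Rightarrow$(i) remains. By Lemma~\ref{lem:rays} and closure under union, it suffices to compute products of c.e.\ sets.

Let $U$ be c.e., and apply Lemma~\ref{lem:rays} to the $2$-rays
\[
\{(2^k(2t+1),\;k+t):t\in\N\},\qquad k\in U.
\]
On input $2^k$, the resulting machine has the single output $k$ if $k\in U$, and no output otherwise. Precede it by a machine that checks that the input is $0$, adds $1$, and doubles the register any number of times. Together they compute $\{0\}\times U$. By closure under converse and composition, every product of two c.e.\ sets is computed.
\end{proof}

Taking $R=U\times\{0\}$, we obtain:

\begin{corollary}\label{cor:ce}
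The subsets of $\N$ accepted by nondeterministic 2CMs are exactly the c.e.\ sets.
\end{corollary}

\section{Definability}\label{sec:def}

We now return to arbitrary programs, still with one agent at the origin and no atomic propositions. Compass programs have \emph{rank $0$}. A program has \emph{rank $k+1$} if its tests are Boolean combinations of formulas $\langle\beta\rangle\top$, with $\beta$ of rank $k$. We have the equivalences
\[
\varphi\leftrightarrow\langle?\varphi\rangle\top,\qquad
\here\leftrightarrow(\col\wedge\row),\qquad
[\alpha]\varphi\leftrightarrow\neg\langle\alpha;?\neg\varphi\rangle\top.
\]
So, up to equivalence, the ranks are cumulative and every program has a rank. A formula \emph{defines} the set of $n\in\N$ such that it holds at $(n,0)$.

\begin{theorem}\label{thm:def}
\leavevmode
\begin{enumerate}
\item For $k\geq0$, the sets defined by formulas $\langle\alpha\rangle\top$ with $\alpha$ of rank $k$ are exactly the $\Sigma^0_{k+1}$ subsets of $\N$.
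\item For $k\geq1$, the traces of programs of rank $k$ are exactly the $\Sigma^0_{k+1}$ subsets of $\N^2$.
\end{enumerate}
In particular, the definable sets and the traces are exactly the arithmetical ones.
\end{theorem}

\begin{proof}
The relation $R_\alpha$ is c.e.\ relative to the truth sets of the tests of $\alpha$. By induction, it is $\Sigma^0_{k+1}$ when $\alpha$ has rank $k$. This gives the upper bounds.

Call a program \emph{axial} if it leads from $\N\times\{0\}$ only into $\N\times\{0\}$. The translation of a 2CM in Proposition~\ref{prop:compass}, followed by $?\row$, is axial and has rank $0$. We prove the lower bounds by induction on $k$, with axial programs. For $k=0$, claim (1) is Corollary~\ref{cor:ce}. In particular, some formula $\pow=\langle\beta\rangle\top$, with $\beta$ of rank $0$, defines the powers of $2$.

Let $\dec$ and $\dec^-$ be axial programs of rank $0$ whose traces are the function $f_0$ from the proof of Corollary~\ref{cor:output} and its converse. Then $\dec^-;?\pow$ leads from $n$ to $2^n$ and nowhere else.

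Let $k\geq1$ and let $R$ be $\Sigma^0_{k+1}$. Fix a computable bijection $\chi\colon\N^3\to\N$. There is a $\Sigma^0_k$ set $U$ such that
\[
(n,n')\in R\iff\chi(n,n',j)\notin U\text{ for some }j.
\]
By induction, $U$ is defined by some $\langle\alpha_U\rangle\top$ with $\alpha_U$ of rank $k-1$. Fact~\ref{fact:minsky} provides two axial programs $\gamma,\gamma'$ of rank $0$. The first guesses $n',j$ as exponents of $3$ and $5$, and leads from $2^n$ exactly to the numbers $2^{\chi(n,n',j)}$. The second leads from $2^{\chi(n,n',j)}$ to $2^{n'}$. The program
\[
\dec^-;\ ?\pow;\ \gamma;\ ?\neg\langle\dec;\alpha_U\rangle\top;\ \gamma';\ \dec
\]
is axial, has rank $k$ up to equivalence, and has trace $R$. This proves (2). Applying it to relations $U'\times\{0\}$ proves (1).
\end{proof}

Thus the restrictions of Theorem~\ref{thm:nondet} are peculiar to rank $0$. One more level of tests removes them all.

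\section{Perspectives}\label{sec:persp}

\paragraph{Efficiency}
Our machines are very slow. Every step of a road involves a lookup, and every lookup involves nested exponential encodings. We do not know how fast a 2CM can turn $2^n$ into $n$, nor how few states it needs.

\paragraph{The whole plane}
Theorem~\ref{thm:def} concerns positions on an axis, where one coordinate is available as scratch space. At a general position both coordinates carry information, and the method of Section~\ref{sec:tables} does not apply. It remains to describe the subsets of $\Z\times\Z$ that are definable from the position of a single agent.

\end{document}
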